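# Sharp Convergence Orders for Stochastic Adjoint Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic adjoint method differentiates the solution of a stochastic differential equation by solving a second equation backward along the same noise. Li, Wong, Chen and Duvenaud proved that the computed gradient converges in probability under a uniformity condition, which they checked for the scalar Euler–Maruyama scheme. We obtain convergence orders in every dimension for a class of solvers that contains Taylor, explicit Runge–Kutta and splitting schemes. The gradient inherits the strong order of the solvers in every $L^p$. It need not inherit their weak order. The worst-case order of its bias is exactly $\min(q_{\rm f},q_{\rm b},\rho)$, where $q_{\rm f},q_{\rm b}$ are the weak orders of the two solvers and $\rho$ is the degree through which a backward step undoes a forward step. We also expand the bias to all orders, which justifies Richardson extrapolation.

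## 1 Introduction

Fitting a stochastic differential equation (SDE) by gradient descent requires derivatives of a loss through a numerical solver. The stochastic adjoint method of Li et al. [14] computes them without storing the trajectory. One solver runs forward, and a second reconstructs the state backward in time while accumulating the gradient.

Theorem 3.3 of [14] gives convergence in probability under two conditions: (i) both solvers converge from each fixed starting point, and (ii) the backward solver converges locally uniformly in its starting point. Condition (ii) is verified there for Euler–Maruyama in dimension one. The authors leave open the rates for general schemes, and ask whether their results have a counterpart for weak errors. The second question matters in training, because averaging over samples reduces variance and leaves bias unchanged.

We answer both questions.

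| | Solvers | Pathwise error | Bias |
|---|---|---|---|
| Li et al. [14] | those satisfying (i) and (ii) | tends to $0$ in probability | not treated |
| This paper | B-series solvers, any dimension | $O(h^\gamma)$ in every $L^p$ | sharp order $\min(q_{\rm f},q_{\rm b},\rho)$, full expansion |

*Table 1: Guarantees for the computed gradient. Here $h$ is the step size and $\gamma$ is the strong order of the solvers.*

Two obstacles stand in the way of a weak error analysis. First, the backward solve starts from a point that depends on all of its own noise, so the usual argument through the Kolmogorov equation does not apply. We recover a Markov structure by pairing each forward step with its backward step and letting the pair act on a space of maps.

Second, the bias depends on the joint law of the two steps, whereas classical order conditions constrain each law separately. We identify the missing condition and prove that it is necessary as well as sufficient. For example, the Ninomiya–Victoir scheme tosses a coin at each step. Its adjoint gradient has weak order two if the backward pass turns that coin over, and only order one if the coin is reused or tossed again.

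## 2 Background: Adjoint Flows and B-Series

### 2.1 The Stochastic Adjoint

Let $W$ be an $m$-dimensional Brownian motion, put $W^0_t=t$, and consider
$$
dZ_t=\sum_{i=0}^m V_i(Z_t)\circ dW^i_t,\qquad Z_t\in\mathbb R^d,\quad 0\le t\le T. \tag{1}
$$
Parameters, and smooth dependence on time, are included as state coordinates. Except in Theorem 3.2(b), we assume:

**(H)** The fields $V_0,\dots,V_m$ and $\sum_{i\ge1}\nabla V_i\,V_i$ are smooth, with bounded derivatives of every positive order.

The system $V$ is *bounded* if the $V_i$ are also bounded. A smooth function is *tame* if it and each of its derivatives grow at most polynomially. The loss $\mathcal L$ is assumed tame.

Let $\Phi_{s,t}$ be the flow of (1). The pathwise gradient is the row vector $A(z)=\nabla(\mathcal L\circ\Phi_{0,T})(z)$. For a row vector $a$, define
$$
\widehat V_i(z,a)=(V_i(z),-a\nabla V_i(z)),\qquad
\Psi_{s,t}(z,a)=\big(\Phi_{s,t}^{-1}(z),\;a\nabla\Phi_{s,t}(\Phi_{s,t}^{-1}(z))\big).
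$$
Then $u\mapsto\Psi_{t-u,t}$ is the flow of the Stratonovich SDE with fields $-\widehat V_i$, driven by $u\mapsto W_t-W_{t-u}$ ([13, Theorem 3.7.1], [14, Lemma 3.1]). With $\iota(z)=\iota_{\mathcal L}(z)=(z,\nabla\mathcal L(z))$, the chain rule gives
$$
Y:=\Psi_{0,T}\circ\iota_{\mathcal L}\circ\Phi_{0,T}=\iota_{\mathcal L\circ\Phi_{0,T}},\qquad\text{so that}\quad Y(z)=(z,A(z)). \tag{2}
$$

### 2.2 Size of Random Maps

For a family of random smooth maps $U$, we write $U=\mathcal O(\varepsilon)$ if for each multi-index $\nu$ and each $p<\infty$ there are $C,\kappa$ such that
$$
\|\partial^\nu U(x)\|_{L^p}\le C\varepsilon(1+|x|)^\kappa\qquad\text{for all }x.
$$
The constants are uniform over the family. In particular, they do not depend on the step size or on step indices. Random points are regarded as constant maps.

### 2.3 Stochastic B-Series

Consider rooted trees whose vertices have colours in $\{0,\dots,m\}$. The degree $|\tau|$ counts vertices of colour $0$ twice and all other vertices once. If $\tau$ has a root of colour $i$ and subtrees $\tau_1,\dots,\tau_k$, its elementary differential is $V_\tau=\nabla^kV_i[V_{\tau_1},\dots,V_{\tau_k}]$. For coefficients $\alpha=(\alpha_\tau)$, put
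$$
S_l(\alpha,V)=\mathrm{id}+\sum_{|\tau|\le l}h^{|\tau|/2}\alpha_\tau V_\tau .
$$
We write $\alpha_i$ for the coefficient of $V_i$. Polynomials in coefficients are graded by giving $\alpha_\tau$ degree $|\tau|$. We use three standard facts.

**(B1) Composition** ([6, Chapter III], [4]). Applying the formal series of $\alpha$ and then that of $\beta$ gives a series with coefficients $\alpha*\beta$ that do not depend on $V$. This is a group law with identity $0$. Both $(\alpha*\beta)_\tau$ and $\alpha^{-1}_\tau$ are homogeneous polynomials of degree $|\tau|$.

**(B2) Independence.** For any finite set of trees $\sigma$, there is a bounded system $U$ whose coordinates include variables $x_\sigma$ such that the $x_\sigma$-component of $U_\tau(0)$ is $\delta_{\sigma\tau}$ for every tree $\tau$.

To construct $U$, give each vertex $v$ of each $\sigma$ a coordinate. Let the $v$-component of $U_i$ be the product of the coordinates of the children of $v$ if $v$ has colour $i$, and zero otherwise. The root component of $U_\tau(0)$ then counts the isomorphisms from $\tau$ to $\sigma$. Normalize it, and cut off the fields outside a ball.

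**(B3) Exact steps.** There are random coefficients $s$, with all moments finite and law independent of $V$ and $h$, such that for every $l$ and $h\le1$,
$$
\Phi_{0,h}=S_l(s,V)+\mathcal O(h^{(l+1)/2}),\qquad
\Psi_{0,h}=S_l(s^{-1},\widehat V)+\mathcal O(h^{(l+1)/2}).
$$
This is the Itô–Taylor expansion [11, Chapter 5]. Its remainder is a finite sum of iterated integrals, of degree greater than $l$, of tame functions of the flow. Differentiation under the integrals and the Burkholder inequality give the stated bound. The backward coefficients equal $s^{-1}$ by (B1) and (B2). Replacing $W$ by $-W$ multiplies $s_\tau$ by $(-1)^{|\tau|}$.

## 3 Accuracy of the Stochastic Adjoint

### 3.1 Solver Pairs

A random smooth map $\varphi=\mathrm{id}+D$, depending on $h\in(0,1]$, is a *regular forward step* if for all $p<\infty$ and $|\nu|\ge1$,
$$
\|D(z)\|_{L^p}\le C_p\sqrt h\,(1+|z|),\qquad |\mathbb ED(z)|\le Ch(1+|z|),
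$$
$$
\|\partial^\nu D(z)\|_{L^p}\le C_{p,\nu}\sqrt h,\qquad |\mathbb E\partial^\nu D(z)|\le C_\nu h. \tag{3}
$$
A *regular backward step* has the form $\psi(z,a)=(\chi(z),aM(z))$, where $\chi$ is a regular forward step and $M-I$ satisfies (3) for all $|\nu|\ge0$. Under (H), the exact steps are regular by the usual moment estimates for their Itô equations.

**Definition 3.1.** Fix $m$. A *solver pair* assigns regular steps $(\varphi,\psi)$ to every bounded system in every dimension, such that for every $l$,
$$
\varphi=S_l(\alpha,V)+\mathcal O(h^{(l+1)/2}),\qquad
\psi=S_l(\beta,\widehat V)+\mathcal O(h^{(l+1)/2}). \tag{4}
$$
The random coefficients $(\alpha,\beta)$ have all moments, and their joint law does not depend on $V$, $d$ or $h$. A system satisfying (H) is *admissible* if the steps are defined for it and have these properties.

Taylor, explicit Runge–Kutta and splitting schemes give solver pairs (Appendix A.7). The two passes may use different schemes, and their random variables may be coupled in any fixed way. Bounded systems are always admissible. For Euler–Maruyama, so is every system satisfying (H).

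Let $h=T/N\le1$, and let $(\varphi_k,\psi_k)_{k\le N}$ be independent copies of $(\varphi,\psi)$. The algorithm computes
$$
\Phi^h=\varphi_N\circ\dots\circ\varphi_1,\qquad
\Psi^h=\psi_1\circ\dots\circ\psi_N,\qquad
Y_h=\Psi^h\circ\iota\circ\Phi^h .
$$
The numerical gradient $A_h$ is the second component of $Y_h$.

### 3.2 Strong Error

Suppose the $k$th pair of steps is built from the Brownian increments within $[(k-1)h,kh]$, and possibly from fresh independent randomness. The pair has *strong order* $\gamma\in\{\frac12,1,\frac32,\dots\}$ if the equalities $\alpha_\tau=s_\tau$ and $\beta_\tau=s^{-1}_\tau$ hold almost surely for $|\tau|\le2\gamma$, and in expectation for $|\tau|=2\gamma+1$. These are the usual conditions on each solver separately [3, 15].

**Theorem 3.2.** *Let the solver pair have strong order $\gamma$.*

*(a) For every admissible system, $\Phi^h-\Phi_{0,T}$, $\Psi^h-\Psi_{0,T}$ and $Y_h-Y$ are $\mathcal O(h^\gamma)$. In particular, for all $p,r<\infty$,*
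$$
\Big\|\sup_{|z|\le r}|A_h(z)-A(z)|\Big\|_{L^p}\le Ch^\gamma .
$$

*(b) Suppose the solvers are Taylor or explicit Runge–Kutta schemes. Let $V$ and $\mathcal L$ be smooth, with no growth conditions, and suppose the solution started at $z$ does not explode on $[0,T]$. Then $h^{-\gamma}|A_h(z)-A(z)|$ is bounded in probability. Moreover, $h^{-\gamma+\epsilon}|A_h(z)-A(z)|\to0$ almost surely for every $\epsilon>0$.*

The proof is in Appendix A.3. Part (a), together with Lemma A.1, establishes conditions (i) and (ii) of [14] in every dimension, with a rate. Part (b) covers, for instance, the stochastic Lorenz system.

### 3.3 Weak Error

The solvers now need not be driven by a Brownian path. For a polynomial $\mathfrak m$ in two families of coefficients, let
$$
\mu(\mathfrak m)=\mathbb E\,\mathfrak m(\alpha,\beta)-\mathbb E\,\mathfrak m(s,s^{-1}).
$$
Define the *weak order* $q_{\rm f}$ of the forward solver by letting $2q_{\rm f}+2$ be the least degree of a monomial in $\alpha$ alone with $\mu\neq0$. Define $q_{\rm b}$ in the same way using $\beta$ alone. Weak order at least $k$ thus means that moments match through degree $2k+1$, which is the classical criterion [15, 18]. Regularity and (B2) force the coefficients of degree one to be centred, so $q_{\rm f},q_{\rm b}\in\{0,\frac12,1,\dots,\infty\}$.

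The *reversal depth* of the pair is
$$
\rho=\sup\{k\in\mathbb N_0:\ (\alpha*\beta)_\tau=0\text{ almost surely for all }|\tau|\le k\}.
$$
By (B1), we have $\beta=\alpha^{-1}$ and $\alpha=\beta^{-1}$ through degree $\rho$. A forward step followed by its backward step returns to the starting state up to $\mathcal O(h^{(\rho+1)/2})$. Put
$$
q=\min(q_{\rm f},\,q_{\rm b},\,\rho).
$$

**Lemma 3.3.** *The least degree of a monomial $\mathfrak m$ with $\mu(\mathfrak m)\ne0$ is $2q+2$.*

*Proof.* Let $\mathfrak m=u(\alpha)v(\beta)$ have degree less than $2q+2$. Its degree is at most $2\rho+1$, so one of the two factors has degree at most $\rho$. If that factor is $v$, then $\mathfrak m(\alpha,\beta)=u(\alpha)v(\alpha^{-1})$ almost surely. This is a homogeneous polynomial in $\alpha$ of degree less than $2q_{\rm f}+2$, so its mean is $\mathbb E\,u(s)v(s^{-1})$. If that factor is $u$, write $\mathfrak m(\alpha,\beta)=u(\beta^{-1})v(\beta)$ and use $q_{\rm b}$. In both cases $\mu(\mathfrak m)=0$.

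Conversely, let $q<\infty$. If $q$ equals $q_{\rm f}$ or $q_{\rm b}$, a discrepancy in degree $2q+2$ exists by definition. If $q=\rho$, choose $\tau$ of degree $\rho+1$ such that $(\alpha*\beta)_\tau$ is not almost surely zero. Then $(\alpha*\beta)_\tau^2$ is homogeneous of degree $2\rho+2$, and its $\mu$-value is positive. ∎

The next theorem is our main result. Note that $\mathbb EA(z)=\nabla_z\mathbb E\,\mathcal L(\Phi_{0,T}(z))$, by Lemma A.1 and dominated convergence.

**Theorem 3.4.** *Consider any solver pair.*

*(a) For every admissible system, all tame $\mathcal L$ and $f$, and all $z$ and $T$,*
$$
|\mathbb Ef(Y_h(z))-\mathbb Ef(Y(z))|\le Ch^{q}.
$$
*In particular, the bias of $A_h(z)$ is $O(h^q)$. If $q=\infty$, this holds with every finite exponent.*

*(b) If $q<\infty$, there are a bounded system, a polynomial loss, a point $z$ and a horizon $T$ such that*
$$
\liminf_{N\to\infty}\,h^{-q}\,|\mathbb EA_h(z)-\mathbb EA(z)|>0 .
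$$

*(c) If $0<q<\infty$, then in the setting of (a) there are constants $c_j$ such that, for every $l$,*
$$
\mathbb Ef(Y_h(z))-\mathbb Ef(Y(z))=\sum_{j=2q}^{l}c_jh^{j/2}+O(h^{(l+1)/2}).
$$
*If every monomial of odd degree in $(\alpha,\beta)$ has mean zero, only integer powers of $h$ occur.*

The proof occupies Appendices A.4–A.6. By (a) and (b), the bias is $O(h^k)$ for all problems if and only if both solvers have weak order at least $k$ and the reversal depth is at least $k$. An error of one solver cannot be cancelled, for all problems, by the other.

## 4 Reversing the Noise

Write $\alpha_{ji}$ for the coefficient of $\nabla V_i\,V_j$, where $i,j\ge1$. Through degree two, the group law is
$$
(\alpha*\beta)_i=\alpha_i+\beta_i\quad(0\le i\le m),\qquad
(\alpha*\beta)_{ji}=\alpha_{ji}+\beta_{ji}+\alpha_j\beta_i. \tag{5}
$$

### 4.1 Euler–Maruyama

Apply Euler–Maruyama to the Itô forms of the forward and backward equations, with the same Gaussian increments $\sqrt h\,\xi$. Then $\alpha_i=-\beta_i=\xi_i$ for $i\ge1$, and $\alpha_{ji}=\beta_{ji}=\frac12\delta_{ij}$. Hence $(\alpha*\beta)_{ji}=\delta_{ij}-\xi_i\xi_j$, so $\rho=1$ and $q=1$.

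The gradient therefore has $L^p$ error $O(h^{1/2})$, and its bias has an expansion in $h,h^2,\dots$. Choose weights with $\sum_{j=1}^k\lambda_j=1$ and $\sum_{j=1}^k\lambda_jj^{-i}=0$ for $1\le i<k$. By Theorem 3.4(c), the estimator $\sum_{j=1}^k\lambda_jA_{h/j}$ has bias $O(h^k)$. It needs neither stored trajectories nor Lévy areas, even for noncommutative noise.

### 4.2 Schemes of Weak Order Two

Common schemes of weak order two have
$$
\alpha_0=1,\qquad\alpha_i=\xi_i,\qquad\alpha_{ji}=\tfrac12(\xi_i\xi_j+\eta_{ji})\qquad(i,j\ge1), \tag{6}
$$
where the antisymmetric matrix $\eta$ imitates the Lévy area. In the simplified Taylor scheme [11, Section 14.2], the entries above the diagonal are independent signs. In the Ninomiya–Victoir scheme [16], $\eta_{ji}=\pm\xi_i\xi_j$ for $i\neq j$, according to the coin that orders the flows.

**Corollary 3.4.1.** *Suppose both solvers have weak order at least two and the form (6). Let the forward solver use $(\xi,\eta)$, and let the backward solver be applied to $-\widehat V$ with $(\xi,\eta')$. Then the bias is $O(h^2)$ for all problems if and only if $\eta'=-\eta$ almost surely. Otherwise its worst-case order is exactly one.*

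*Proof.* By (5), $(\alpha*\beta)_i=0$ and $(\alpha*\beta)_{ji}=\frac12(\eta_{ji}+\eta'_{ji})$. Apply Theorem 3.4. ∎

Some solvers cannot be paired with themselves at full order under any coupling. Take $m=2$ in the simplified Taylor scheme, and give $\eta_{12}$ an asymmetric bounded law with mean $0$ and variance $1$, independent of $\xi$. A monomial of degree at most five contains $\eta_{12}$ at most twice, so the weak order is still two. Depth $\rho\ge2$ would force $\xi'=\xi$ and $\eta'=-\eta$, which is impossible when $\eta'$ has the law of $\eta$.

### 4.3 Higher Orders

The weak Itô–Taylor scheme of order $k$ [11, Section 14.5] retains every iterated integral of degree at most $k$. When it is run on a Brownian path and on its reversal, we have $\rho\ge k$, so the bias is $O(h^k)$.

More generally, every forward solver of finite weak order has a backward partner that preserves this order. It suffices to take $\psi=S_{l}(\alpha^{-1},\widehat V)$ with $l=2q_{\rm f}+1$. By (B1), this choice has $q_{\rm b}\ge q_{\rm f}$ and $\rho\ge l$.

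## 5 Related Work

**Stochastic adjoints.** The closest result is [14, Theorem 3.3]. Kidger [8] later derived the adjoint equation using rough paths. Hu and Leok [7] construct symplectic discretizations of rough adjoint systems and analyse their convergence. Snow and Krishnamurthy [20] combine cubature on Wiener space with ODE adjoints. We know of no earlier characterization of the weak order of the stochastic adjoint.

**Reversible solvers.** Kidger et al. [9] remove the reconstruction error by means of an auxiliary state. Shmelev, Thompson and Salvi [19] use Runge–Kutta schemes whose backward step undoes the forward step to high order. For Brownian noise these schemes have weak order one. Reversal depth is their notion of approximate reversibility, applied to random coefficients. Theorem 3.4 determines how much of it a given weak order requires.

**Flows and anticipating initial data.** Almost sure rates for forward solvers appear in [10, 2]. Giles [5] proves the strong order of forward Euler–Maruyama sensitivities. Euler schemes with anticipating initial data were studied by Ahn and Kohatsu-Higa [1]. Kohatsu-Higa [12] analyses weak errors for such data by Malliavin calculus, including compositions of two diffusions. The basic Euler rates in Section 4.1 are close to that work.

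**Techniques.** The use of a Sobolev inequality to substitute an anticipating point comes from Ocone and Pardoux [17] and is also used in [14]. Theorem 3.2 combines it with Milstein's local-to-global argument [15]. The telescoping and expansion arguments adapt those of Talay and Tubaro [21] to a chain of maps.

## 6 A Test Problem

The loss of order in Section 4.2 can be seen in closed form. Identify $\mathbb R^4$ with the quaternions, and take
$$
dZ_t=\mathbf iZ_t\circ dW^1_t+\mathbf jZ_t\circ dW_t^2,\qquad\mathcal L(z)=\tfrac12|z|^2 .
$$
The flow preserves norms, so $A(z)=z^\top$.

With Brownian increments $u,v$, a Ninomiya–Victoir step is left multiplication by $g=e^{u\mathbf i}e^{v\mathbf j}$ or $g=e^{v\mathbf j}e^{u\mathbf i}$, with equal probability. We identify quaternions with their left multiplication matrices. The backward step sends $a$ to $ag'$. Here $g'=g$ if the coin is turned over, and $g'$ is the other product if the coin is reused. Thus
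$$
A_h(z)=z^\top g_1^\top\cdots g_N^\top\,g_N'\cdots g_1' .
$$
If the coin is turned over, the gradient is exact.

If the coin is reused, the two values of $g^\top g'$ for given $u,v$ are conjugate quaternions with real part $1-2\sin^2u\sin^2v$. Since $\mathbb E\sin^2u=\frac12(1-e^{-2h})$, taking expectations from the middle outward gives
$$
\mathbb EA_h(z)=\Big(1-\tfrac12(1-e^{-2h})^2\Big)^{N}z^\top=\big(1-2Th+O(h^2)\big)z^\top .
$$
The forward solver computes this loss exactly, and both solvers have weak order two. The first-order bias comes entirely from their coupling.

## 7 Discussion

Strong accuracy of the stochastic adjoint can be checked one solver at a time. Weak accuracy needs one further condition, the reversal depth, and no other.

Our results concern fixed grids, smooth coefficients and one-step solvers. The constants depend on the dimension and on $T$. The lower bound is a worst-case statement, so special systems, such as those with commuting noise fields, can converge faster. Adaptive steps destroy the independence used in our proofs and are not covered.

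## Appendix

### A.1 Substitution of Random Maps

**Lemma A.1.** *Let $U=\mathcal O(\varepsilon)$.*

*(i) For all $\nu,p$ there are $C,\kappa$ with $\big\|\sup_x(1+|x|)^{-\kappa}|\partial^\nu U(x)|\big\|_{L^p}\le C\varepsilon$. In particular, $U$ is almost surely tame.*

*(ii) If $X=\mathcal O(1)$, then $U\circ X=\mathcal O(\varepsilon)$. If also $X'=\mathcal O(1)$ and $X-X'=\mathcal O(\delta)$, then $U\circ X-U\circ X'=\mathcal O(\varepsilon\delta)$. No independence is required.*

*Proof.* We may take $p$ larger than the dimension of the domain. On a unit lattice cube $I$ with centre $x_I$, the Sobolev inequality gives
$$
\mathbb E\sup_I|\partial^\nu U|^p\le C\int_I\mathbb E\big(|\partial^\nu U|^p+|\nabla\partial^\nu U|^p\big)\,dx\le C\varepsilon^p(1+|x_I|)^{\kappa_0p}.
$$
Multiply by $(1+|x_I|)^{-(\kappa_0+1)p}$ and sum over the cubes. This proves (i).

By (i), $|(\partial^\nu U)(X(x))|\le\Xi\,(1+|X(x)|)^\kappa$ with $\|\Xi\|_{L^{2p}}\le C\varepsilon$. Hölder's inequality and the chain rule give the first claim in (ii). For the second, write the difference as $\int_0^1\nabla U(X'+u(X-X'))\,du\,(X-X')$. ∎

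### A.2 Stability

**Lemma A.2.** *Let $p\ge2$ be an even integer. Let $y_k$ and $b_k\ge0$ be adapted to a filtration $(\mathcal F_k)$, with $y_0$ deterministic. Suppose that $\delta_k=y_{k+1}-y_k$ satisfies*
$$
|\mathbb E[\delta_k\mid\mathcal F_k]|\le ch(|y_k|+b_k),\qquad
\mathbb E[|\delta_k|^p\mid\mathcal F_k]^{1/p}\le c\sqrt h\,(|y_k|+b_k).
$$
*Then $\max_{k\le N}\|y_k\|_{L^p}\le C\big(|y_0|+\max_{k<N}\|b_k\|_{L^p}\big)$, where $C$ depends only on $c,p,T$.*

*Proof.* Taylor's formula gives
$$
|y+\delta|^p\le|y|^p+p|y|^{p-2}\langle y,\delta\rangle+C(|y|^{p-2}|\delta|^2+|\delta|^p).
$$
Conditioning on $\mathcal F_k$ yields $\mathbb E|y_{k+1}|^p\le(1+Ch)\mathbb E|y_k|^p+Ch\,\mathbb Eb_k^p$. Iterate this inequality. ∎

**Lemma A.3.** *Compositions of at most $T/h$ independent copies of a regular forward step, or of a regular backward step, are $\mathcal O(1)$. In particular, $\Phi_{s,t}$ and $\Psi_{s,t}$ are $\mathcal O(1)$ for $t-s\le T$.*

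*Proof.* Number the steps in the order in which they are applied, and let $\mathcal F_k$ be generated by the first $k$ of them. The composition is $z\mapsto X_k(z)$ or $(z,a)\mapsto(X_k(z),aJ_k(z))$, where
$$
X_{k+1}=X_k+D_{k+1}(X_k),\qquad J_{k+1}=J_kM_{k+1}(X_k),\qquad X_0=z,\quad J_0=I. \tag{7}
$$
Lemma A.2 with $b_k=1$ bounds $X_k$.

For $|\nu|\ge1$, the increment of $\partial^\nu X_k$ is $\nabla D_{k+1}(X_k)\partial^\nu X_k$ plus finitely many further terms. Each of them is a higher derivative of $D_{k+1}$ at $X_k$, multiplied by a product of derivatives of $X_k$ of orders $1,\dots,|\nu|-1$. By (3) and independence, Lemma A.2 applies with $b_k$ equal to the sum of the norms of these products. Induction on $|\nu|$ gives $X_k=\mathcal O(1)$.

Similarly, the increment of $\partial^\nu J_k$ is $\partial^\nu J_k\,(M_{k+1}-I)(X_k)$ plus further terms. In these, a derivative of $M_{k+1}$ multiplies derivatives of $X_k$ and lower derivatives of $J_k$. The same induction gives $J_k=\mathcal O(1)$. ∎

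### A.3 Proof of Theorem 3.2

*Part (a).* We treat either pass in the notation (7). Bars mark the exact steps and their compositions, and $\mathcal F_k$ now includes the first $k$ exact steps. Comparing (4) with (B3) at $l=2\gamma+1$ gives
$$
D-\bar D=\mathcal O(h^{\gamma+1/2}),\qquad\mathbb E(D-\bar D)=\mathcal O(h^{\gamma+1}). \tag{8}
$$
Taking $a$ to be a basis vector gives the same bounds for $M-\bar M$.

The errors $e_k=X_k-\bar X_k$ and $E_k=J_k-\bar J_k$ vanish at $k=0$ and satisfy
$$
e_{k+1}-e_k=\Big(\int_0^1\nabla D_{k+1}(\bar X_k+ue_k)\,du\Big)e_k+(D_{k+1}-\bar D_{k+1})(\bar X_k),
$$
$$
\begin{aligned}
E_{k+1}-E_k={}&E_k(M_{k+1}-I)(X_k)+\bar J_k\int_0^1\nabla M_{k+1}(\bar X_k+ue_k)[e_k]\,du\\
&+\bar J_k(M_{k+1}-\bar M_{k+1})(\bar X_k).
\end{aligned}
$$
Apply $\partial^\nu$ to the first identity. By (3), (8) and independence, Lemma A.2 applies to $y_k=\partial^\nu e_k$ with
$$
b_k=\Lambda_k\Big(h^\gamma+\sum_{|\nu'|<|\nu|}|\partial^{\nu'}e_k|\Big).
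$$
Here $\Lambda_k$ is a polynomial, depending on $p$ and $\nu$, in the norms of $X_k$, $\bar X_k$ and their derivatives. Lemma A.3, Hölder's inequality and induction on $|\nu|$, for all $p$ at once, give $e_k=\mathcal O(h^\gamma)$.

For $y_k=\partial^\nu E_k$, take
$$
b_k=\Lambda_k\Big(h^\gamma+\sum_{|\nu'|\le|\nu|}|\partial^{\nu'}e_k|+\sum_{|\nu'|<|\nu|}|\partial^{\nu'}E_k|\Big),
$$
where $\Lambda_k$ now also involves $\bar J_k$ and its derivatives. The same argument gives $E_k=\mathcal O(h^\gamma)$. Both bounds are uniform in $k\le N$.

Finally,
$$
Y_h-Y=(\Psi^h-\Psi_{0,T})\circ\iota\circ\Phi^h+\big(\Psi_{0,T}\circ\iota\circ\Phi^h-\Psi_{0,T}\circ\iota\circ\Phi_{0,T}\big).
$$
This is $\mathcal O(h^\gamma)$ by Lemma A.1(ii), and Lemma A.1(i) gives the bound on the supremum. The same decomposition shows that the state reconstructed at time $kh$ is $Z_{kh}+\mathcal O(h^\gamma)$, uniformly in $k$.

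This argument uses only independence, regularity and the local error bounds. It therefore also covers nonsmooth time dependence whenever these hold uniformly over the steps.

*Part (b).* Choose a bounded system and a tame loss that agree with $V$ and $\mathcal L$ on $\{|z|<r\}$. Denote their gradients by $A^r$ and $A^r_h$. On the event $\Omega_r=\{\sup_{t\le T}|Z_t|\le r-1\}$, the two exact trajectories agree and $A^r(z)=A(z)$.

For the truncated problem, every state at which step $k$ evaluates the fields lies within $\sqrt h\,\Xi_k$ of the current state. Here $\Xi_k$ has moments of all orders, bounded uniformly in $k$ and $h$. By part (a), all these states, in both passes, are within $O(\sqrt h)$ of the truncated exact trajectory in every $L^p$.

Apply Markov's inequality with large $p$, a union bound over $k$, and the Borel–Cantelli lemma in $N$. Almost surely on $\Omega_r$, all these states lie in $\{|z|<r\}$ for all large $N$. The original and truncated algorithms then perform identical operations, so $A_h(z)=A^r_h(z)$.

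Both assertions hold for $A_h^r-A^r$, by part (a) and the Borel–Cantelli lemma. Since $\mathbb P(\Omega_r)\to1$, they hold for $A_h-A$. ∎

### A.4 A Markov Chain of Maps

Let $\mathcal R$ be the set of tame maps $\mathbb R^d\to\mathbb R^{2d}$. Write $j^rR(x)$ for the vector of all derivatives of $R$ at $x$ of orders $0,\dots,r$. A family of functionals $F:\mathcal R\to\mathbb R$ is $\mathcal O(\varepsilon)$ if, for some fixed $r$, its members have representations
$$
F(R)=\mathbb E\,g(j^rR(x)), \tag{9}
$$
with a random function $g=\mathcal O(\varepsilon)$ and a random point $x=\mathcal O(1)$, which may be dependent.

By Lemma A.1, we then have $|F(R)|\le C_R\,\varepsilon$ for each fixed $R$. A sum of $k$ members of such a family is $\mathcal O(k\varepsilon)$: choose one representation uniformly at random and multiply $g$ by $k$. We call an operator $\mathcal O(\delta)$ if it sends $\mathcal O(\varepsilon)$ families to $\mathcal O(\varepsilon\delta)$ families.

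Define
$$
QF(R)=\mathbb EF(\psi\circ R\circ\varphi),\qquad P_tF(R)=\mathbb EF(\Psi_{0,t}\circ R\circ\Phi_{0,t}).
$$
By independence, $(P_t)$ is a semigroup and
$$
Q^kF(R)=\mathbb EF(\psi_1\circ\dots\circ\psi_k\circ R\circ\varphi_k\circ\dots\circ\varphi_1).
$$
For $F(R)=f(R(z))$, the weak error in Theorem 3.4 is therefore $(Q^N-P_T)F(\iota)$.

**Lemma A.4.** *(i) The operators $Q^k$ and $P_t$ are $\mathcal O(1)$ for $kh,t\le T$.*

*(ii) Let $F=\mathcal O(\varepsilon)$. There are functionals $F_{\mathfrak m}=\mathcal O(\varepsilon)$, indexed by monomials and depending only on $V$ and on the representation (9), such that for every $l$,*
$$
QF=\sum_{\deg\mathfrak m\le l}h^{\deg\mathfrak m/2}\,\mathbb E[\mathfrak m(\alpha,\beta)]\,F_{\mathfrak m}+\mathcal O(\varepsilon h^{(l+1)/2}).
$$
*The term of degree zero is $F$. The same formula, with the same $F_{\mathfrak m}$, holds for $P_hF$ with $(s,s^{-1})$ in place of $(\alpha,\beta)$.*

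*Proof.* (i) Let $\varphi,\psi$ be any $\mathcal O(1)$ maps, jointly independent of $(g,x)$. By the chain rule, there is a polynomial $\Pi$ such that
$$
j^r(\psi\circ R\circ\varphi)(x)=\Pi\big(j^r\varphi(x),\,y,\,j^r\psi(y_0)\big),\qquad y=j^rR(\varphi(x)), \tag{10}
$$
where $y_0$ is the part of $y$ of order zero. By Lemma A.1, composing $g$ with the right side gives an $\mathcal O(\varepsilon)$ function of $y$, and $\varphi(x)=\mathcal O(1)$. This is a representation of the form (9). Apply it to the compositions in Lemma A.3.

(ii) For $u\in[0,1]$, put
$$
\varphi^u=\mathrm{id}+\sum_{|\tau|\le l}(u\sqrt h)^{|\tau|}\alpha_\tau V_\tau+u^{l+1}\big(\varphi-S_l(\alpha,V)\big),
$$
and define $\psi^u$ likewise. These maps are identities at $u=0$ and equal $\varphi,\psi$ at $u=1$. For $0\le i\le l+1$, both $\partial_u^i\varphi^u$ and $\partial_u^i\psi^u$ are $\mathcal O(h^{i/2})$, uniformly in $u$.

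Let $G(u)=g(j^r(\psi^u\circ R\circ\varphi^u)(x))$. Then
$$
QF(R)=\sum_{k=0}^l\frac{\mathbb EG^{(k)}(0)}{k!}+\int_0^1\frac{(1-u)^l}{l!}\,\mathbb EG^{(l+1)}(u)\,du .
$$
Differentiating (10) shows that $G^{(k)}(u)$ is a finite sum of products of the following factors:

- a derivative of $g$, evaluated at the same argument as in $G(u)$;
- entries of $j^{r+k}R(\varphi^u(x))$;
- spatial derivatives of $\partial_u^i\varphi^u$ at $x$ and of $\partial_u^i\psi^u$ at $R(\varphi^u(x))$, where the orders $i$ in each product add up to $k$.

By Lemma A.1, $G^{(l+1)}(u)$ is thus an $\mathcal O(\varepsilon h^{(l+1)/2})$ function of $j^{r+l+1}R(\varphi^u(x))$. Treating $u$ as a uniform random variable puts the remainder in the form (9).

At $u=0$ and for $1\le i\le l$, we have $\partial_u^i\varphi^u=i!\,h^{i/2}\sum_{|\tau|=i}\alpha_\tau V_\tau$, and similarly for $\psi^u$. Hence, for $k\le l$,
$$
\frac{G^{(k)}(0)}{k!}=h^{k/2}\sum_{\deg\mathfrak m=k}\mathfrak m(\alpha,\beta)\,g_{\mathfrak m}(j^{r+k}R(x)), \tag{11}
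$$
where $g_{\mathfrak m}=\mathcal O(\varepsilon)$ depends only on $g$, $x$ and $V$. Take expectations, using the independence of $(\alpha,\beta)$ and $(g,x)$. By (B3), the same computation applies to $P_h$. ∎

Put $n=2q+2$. The coefficients of degree one are centred, so Lemmas 3.3 and A.4 give
$$
Q=I+hK+\mathcal O(h^{3/2}),\qquad P_h=I+hB+\mathcal O(h^{3/2}), \tag{12}
$$
$$
\Delta:=Q-P_h=\sum_{j=n}^{l}h^{j/2}\Delta_j+\mathcal O(h^{(l+1)/2}),\qquad
\Delta_jF=\sum_{\deg\mathfrak m=j}\mu(\mathfrak m)F_{\mathfrak m}. \tag{13}
$$
The operators $K$, $B$ and $\Delta_j$ are $\mathcal O(1)$. Their values are coefficients in asymptotic expansions as $h\to0$, so they are linear and independent of the representation (9). If $n\ge3$, then $K=B$.

### A.5 Proof of Theorem 3.4(a) and (c)

*Part (a).* We have the telescoping identity
$$
Q^N-P_T=\sum_{k=0}^{N-1}Q^k\,\Delta\,P_{(N-1-k)h}. \tag{14}
$$
By Lemma A.4(i) and (13), each term is $\mathcal O(h^{n/2})$. The sum is therefore $\mathcal O(h^{q})$. If $q=\infty$, the argument applies with every finite $n$.

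*Part (c).* Now $n\ge3$. Iterating (14) gives, for $N\ge L$,
$$
Q^N-P_T=\sum_{i=1}^{L-1}\ \sum_{k_0+\dots+k_i=N-i}P_{k_0h}\Delta P_{k_1h}\cdots\Delta P_{k_ih}
+\sum_{k_0+\dots+k_L=N-L}Q^{k_0}\Delta P_{k_1h}\cdots\Delta P_{k_Lh}.
$$
The last sum has at most $N^L$ terms, each $\mathcal O(h^{3L/2})$, so it is $\mathcal O(h^{L/2})$. Take $L$ large and insert (13) in the other terms. Up to any prescribed power of $h$, the weak error is then a finite sum of expressions
$$
h^{(j_1+\dots+j_i)/2-i}\cdot h^i\!\!\sum_{k_0+\dots+k_i=N-i}\!\!v(k_0h,\dots,k_ih), \tag{15}
$$
where $j_1,\dots,j_i\ge n$ and $v(t_0,\dots,t_i)=P_{t_0}\Delta_{j_1}P_{t_1}\cdots\Delta_{j_i}P_{t_i}F(\iota)$.

By (12), $P_{t+\delta}-P_t=\delta P_tB+\mathcal O(\delta^{3/2})$, uniformly for bounded $t$. Hence $v$ is locally Lipschitz, and its partial derivatives are obtained by inserting a factor $B$. The same reasoning applies to those derivatives, so $v$ is smooth on $[0,\infty)^{i+1}$.

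For a smooth $v$ and any $J$, the Euler–Maclaurin formula gives
$$
h\sum_{k=0}^{k'}v(kh,(k'-k)h,\cdot)=\sum_{j<J}h^jv_j(k'h,\cdot)+O(h^J),
$$
with smooth functions $v_j$, uniformly on bounded sets. Apply this $i$ times, and then Taylor expand the resulting functions of $(N-i)h=T-ih$ around $T$. The second factor in (15) thus has an expansion in nonnegative integer powers of $h$.

The exponent in the first factor of (15) belongs to $\frac12\mathbb N$ and is at least $q$. This proves the expansion.

By (B3), monomials of odd degree in $(s,s^{-1})$ have mean zero. If the same holds for $(\alpha,\beta)$, then $\Delta_j=0$ for odd $j$, and only integer powers remain. ∎

### A.6 Proof of Theorem 3.4(b)

Suppose the lower limit is zero for every bounded system, polynomial loss, starting point and horizon. We show that $\mu$ then vanishes in degree $n=2q+2$, contradicting Lemma 3.3.

*Step 1: small horizons.* Let $h\le T\le1$. The constants in this step do not depend on $T$. For $k\le N$,
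$$
Q^k-I=\sum_{j<k}Q^j\big(hK+\mathcal O(h^{3/2})\big).
$$
This shows first that $Q^k-I=\mathcal O(T)$. Substituting that bound on the right gives $Q^k=I+khK+\mathcal O(T^{3/2})$. Also, $P_t=I+tB+\mathcal O(T^{3/2})$ for $t\le T$. By (13) and (14),
$$
h^{-q}(Q^N-P_T)=T\Delta_n+\tfrac12T^2(K\Delta_n+\Delta_nB)+\mathcal O(T^{5/2}+h^{1/2}).
$$
Let $F(R)$ be any adjoint coordinate of $R(z)$. Apply the last display to $F$ and evaluate at $\iota$. Let $N\to\infty$ along a subsequence on which the normalized bias tends to zero, and then let $T\to0$. We obtain
$$
\Delta_nF(\iota)=0, \tag{16}
$$
$$
(K\Delta_n+\Delta_nB)F(\iota)=0. \tag{17}
$$
By (11), the left side of (16) involves only finitely many derivatives of $\mathcal L$ at $z$. So (16) holds for every tame loss.

*Step 2: a test system.* Take $U$ from (B2) for all trees of degree at most $n$, and call its state $x$. Give $x_\sigma$ degree $|\sigma|$. Let $\ell$ and $c$ be monomials in the $x_\sigma$, possibly constant. Let $\tilde c$ be smooth, compactly supported and equal to $c$ near $0$. On states $z=(x,w,\theta)$, define
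$$
V_0=(U_0(x),\ \tilde c(x)\sin\theta,\ 0),\qquad V_i=(U_i(x),0,0)\quad(i\ge1),\qquad\mathcal L=w\,\ell(x).
$$
This system is bounded. Write $R=(R^x,R^w,R^\theta,R_x,R_w,R_\theta)$, with lower indices for the adjoint coordinates.

The $\theta$- and $a_w$-components of every $\widehat V_i$ vanish. The $a_\theta$-component is $-a_w\tilde c(x)\cos\theta$ for $i=0$, and vanishes for $i\ge1$. By (4), (B1), (B2) and Lemma A.1, the random map $R=\psi\circ\iota\circ\varphi$ therefore satisfies
$$
R_w(0)=h^{\deg\ell/2}\ell(\alpha),\qquad R^{x_\sigma}(0)=h^{|\sigma|/2}(\alpha*\beta)_\sigma,\qquad R^\theta(0)=0, \tag{18}
$$
up to errors that are $\mathcal O(h^k)$ for every $k$. The same holds for the exact steps with $(s,s^{-1})$.

Apply (16) to the functional $R\mapsto R_w(0)$. By (18),
$$
\mu(\ell(\alpha))=0\qquad\text{for every monomial }\ell\text{ of degree }n. \tag{19}
$$

From now on, set
$$
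F^z(R)=R_\theta(z),\qquad H^z(R)=R_w(z)\,\tilde c(R^x(z))\cos R^\theta(z).
$$
For each fixed $R\in\mathcal R$, the expansion (4) gives
$$
F^z(\psi\circ R\circ\varphi)=R_\theta(\varphi(z))-h\beta_0H^z(R)+\mathcal O(h^{3/2}). \tag{20}
$$
For the exact steps, $\beta_0$ is replaced by $-1$. Hence
$$
BF^z(R)=(\mathcal GR_\theta)(z)+H^z(R), \tag{21}
$$
where $\mathcal G$ is the generator of (1).

*Step 3: $K\Delta_nF^z(\iota)=0$.* Suppose first that $n\ge3$, so that $K=B$. The random loss $\mathcal L\circ\Phi_{0,t}$ is almost surely tame. By (2) and (16),
$$
P_t\Delta_nF^z(\iota_{\mathcal L})=\mathbb E\,\Delta_nF^z(\iota_{\mathcal L\circ\Phi_{0,t}})=0
$$
for all $t$. Differentiate at $t=0$.

Suppose now that $n=2$. By (19), the term $R_\theta(\varphi(z))$ in (20) contributes nothing to $\Delta_2$. Thus $\Delta_2F^z=-\mu(\beta_0)H^z$. Taking $\ell=c=1$ and $z=0$ in (16) shows that $\mu(\beta_0)=0$. So $\Delta_2F^z$ vanishes on all of $\mathcal R$, for every choice of $c$, and the claim follows.

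*Step 4: conclusion.* By (17) and Step 3, $\Delta_nBF^z(\iota)=0$. The first functional on the right of (21) is $\mathcal G$ applied to $F^z$ in the variable $z$. Derivatives in $z$ commute with the derivatives in $u$ that define (11). Its contribution is therefore $\mathcal G$ applied to $z\mapsto\Delta_nF^z(\iota)$, which is zero by (16). It follows that $\Delta_nH^0(\iota)=0$.

Choose $\ell$ and $c$ with $\deg\ell+\deg c=n$. The tame function $\tilde c-c$ vanishes near $0$, and the $x$-component of $\psi\circ\iota\circ\varphi(0)$ is $\mathcal O(\sqrt h)$. So (18) gives
$$
H^0(\psi\circ\iota\circ\varphi)=h^{n/2}\,\ell(\alpha)\,c(\alpha*\beta)+\mathcal O(h^{(n+1)/2}),
$$
and likewise for the exact steps. Consequently,
$$
\mu\big(\ell(\alpha)\,c(\alpha*\beta)\big)=\Delta_nH^0(\iota)=0 .
$$
Since $\beta=\alpha^{-1}*(\alpha*\beta)$, (B1) shows that these products span all homogeneous polynomials of degree $n$ in $(\alpha,\beta)$. Thus $\mu$ vanishes in degree $n$, which is the required contradiction. ∎

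### A.7 Standard Schemes Give Solver Pairs

Let $V$ be bounded. Consider a Taylor scheme, meaning a finite series $S_l$ whose coefficients have all moments, or an explicit Runge–Kutta scheme. In the latter, drift weights are $h$ times, and diffusion weights $\sqrt h$ times, random variables with all moments and a fixed joint law. Either the Itô or the Stratonovich drift may be used. Assume that the coefficients of degree one are centred.

The state component of $\widehat V_i$ does not depend on $a$, and its adjoint component is linear in $a$. Applying the scheme to $-\widehat V$ therefore gives a step of the form $(\chi(z),aM(z))$.

Regard $\varphi-\mathrm{id}$, $\chi-\mathrm{id}$ and $M-I$ as functions of $(\sqrt h,z)\in[0,1]\times\mathbb R^d$. They vanish at $h=0$. By induction over the stages, each of their derivatives is bounded, uniformly in $(\sqrt h,z)$, by a polynomial in the absolute values of the random variables.

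For a splitting scheme, let the flow times be $\sqrt h\,\xi$ for the diffusion fields and constant multiples of $h$ for the drift. The same bounds then hold with an extra factor $e^{C|\xi|}$, which has all moments when $\xi$ is Gaussian or bounded.

In each case the Taylor coefficients in $\sqrt h$ form a B-series [6, 4]. Taylor's formula gives (4), with remainders for $\varphi$, $\chi$ and $M$ bounded uniformly in $z$. The case $l=1$, together with the centring assumption, gives regularity.

For Euler–Maruyama, regularity follows directly from (H), and the expansion (4) terminates at degree two. The Itô drift of the backward adjoint is $a$ multiplied by
$$
\nabla V_0+\sum_{i\ge1}(\nabla V_i)^2-\tfrac12\nabla\Big(\sum_{i\ge1}\nabla V_i\,V_i\Big),
$$
and under (H) this matrix is bounded together with all its derivatives.
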